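\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Worst-case mixing and bottlenecks under a singular-value gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chatterjee and Xu compared the singular-value gap of a nonreversible Markov
generator with the mixing time and with the Cheeger constant. We study how far
these two comparisons can be improved.

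Consider finite-state jump processes with jump rates at most $1$, singular-value
gap at least $\gamma$, and stationary probabilities at least $p$. The known
bound on their total-variation mixing time has order $\gamma^{-2}\log(1/p)$. We
show that for fixed $\eps$, as $\gamma\to0$ and uniformly in $p\le\gamma/7$, the
largest possible $\eps$-mixing time is
\[
 (1+o(1))\max\Big\{\frac{\log(1/p)}{2\gamma},\ \frac{s_\eps}{\gamma^2}\Big\},
\]
where $s_\eps$ is the $\eps$-mixing time of Brownian motion on the unit circle.
The two terms are attained by a reversed winning streak and by a directed cycle.

For jump processes with bounded rates, we also show that the gap is at most
$2+\pi/2=3.570\ldots$ times the Cheeger constant, improving the factor $36/5$.
An example shows that no factor below $3.497$ is valid, so the ratio $\pi$ of
long directed cycles is not extremal. For sets whose measure tends to zero, the
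optimal factor tends to $\pi/2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting and motivation}
Let $(X_t)_{t\ge0}$ be a Markov jump process on a standard Borel space $S$, with
semigroup $(P_t)$, an invariant probability measure $\mu$, and generator
\[
 Lf(x)=\int\big(f(y)-f(x)\big)\,q(x,dy).
\]
We assume throughout that $q(x,S)\le q_{\max}<\infty$ for all $x$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\mu)$, and $L^2_0(\mu)$ for the functions with $\mu f=0$. The
\emph{singular-value gap} is
\[
 \gamma(L)\coloneqq\inf_{f\in L^2_0(\mu)\setminus\{0\}}\frac{\|Lf\|}{\|f\|}.
\]
For a reversible process this is the spectral gap. In general, its inverse is
the time scale on which empirical averages converge \cite{Cha,Xu}.

We compare $\gamma(L)$ with two classical quantities, the mixing time and the
Cheeger constant:
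\[
 \tmix(\eps)\coloneqq\inf\Big\{t:\sup_x\|P_t(x,\cdot)-\mu\|_{\TV}\le\eps\Big\},
 \qquad
 \xi\coloneqq\inf_{0<\mu(A)\le1/2}\frac{Q(A,A^c)}{\mu(A)},
\]
where $Q(dx,dy)\coloneqq\mu(dx)q(x,dy)$. Building on \cite{Cha}, Xu proves
\cite[Proposition 5 and Theorem 5]{Xu} that
\begin{align}
 \tmix(\eps)&\le\frac{2q_{\max}}{\gamma(L)^2}
   \log\frac{1}{2\eps\sqrt{\mu_{\min}}},\label{old mixing}\\
 \gamma(L)&\le\frac{36}{5}\,\xi.\label{old cheeger}
\end{align}
In \eqref{old mixing}, $S$ is finite, $\mu_{\min}\coloneqq\min_x\mu(x)>0$, and
$\eps<1/2$. Both papers leave open whether the constant in the Cheeger bound can
be lowered further. The natural test case for the two inequalities is the
following.

\begin{example}[Directed cycle]\label{cycle example}
Let the process jump from $i$ to $i+1$ on $\Z/n\Z$ at rate $1$. The generator is
normal with eigenvalues $e^{2\pi ik/n}-1$, so $\gamma(L)=2\sin(\pi/n)$. For even
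$n$ we have $\xi=2/n$, and $\gamma(L)/\xi\to\pi$.

To describe the mixing time, let $G_s(x)\coloneqq(2\pi s)^{-1/2}e^{-x^2/(2s)}$.
Let $\Theta(s)$ be the total-variation distance between the uniform law on
$\R/2\pi\Z$ and the image of $G_s(x)\,dx$. The function $\Theta$ is continuous
and decreases strictly from $1$ to $0$. Put
\[
 s_\eps\coloneqq\Theta^{-1}(\eps),\qquad 0<\eps<1.
\]
The first Fourier mode gives $s_\eps=2\log(2/(\pi\eps))+o(1)$ as $\eps\to0$.

Start the process at $0$ and let $t=s(n/2\pi)^2$. By the central limit theorem,
$2\pi(X_t-t)/n$ converges in law on $\R/2\pi\Z$ to the image of $G_s(x)\,dx$.
Under $\mu$, the same variable converges to the uniform law. Total variation is
lower semicontinuous under weak convergence, so
\begin{equation}\label{cycle lower}
 \tmix(\eps)\ge(1-o(1))\,s_\eps\,(n/2\pi)^2.
\end{equation}
\end{example}

As Chatterjee observes, the cycle shows that the square of the gap is needed in
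\eqref{old mixing}. A logarithm of $\mu_{\min}$ is already needed for reversible
processes. We will see that the two effects never multiply: asymptotically, only
the larger one matters. The cycle also suggests that $\pi$ might be the right
constant in \eqref{old cheeger}. This turns out to be false.

\subsection{Main results}
We state the mixing bound for an initial law with a square-integrable density,
so that $S$ need not be finite.

\begin{theorem}\label{mixing theorem}
For every $\eps\in(0,1)$ and $\eta>0$ there is $c=c(\eps,\eta)>0$ with the
following property. Suppose that $\gamma(L)\ge\gamma$, where
$0<\gamma\le c\,q_{\max}$, and let $\nu$ be a probability measure with
$\|d\nu/d\mu\|\le M$. Then $\|\nu P_t-\mu\|_{\TV}\le\eps$ whenever
\[
 t\ge(1+\eta)\max\Big\{\frac{\log M}{\gamma},\
                       \frac{s_\eps\,q_{\max}}{\gamma^2}\Big\}.
\]
\end{theorem}

On a finite state space we may take $M=\mu_{\min}^{-1/2}$. Since
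$\gamma(L)\le2q_{\max}$, the choice $\gamma=\min\{\gamma(L),c\,q_{\max}\}$ gives
a bound with no restriction on the size of the gap.

\begin{corollary}\label{additive corollary}
For every finite-state jump process with $\gamma(L)>0$ and $\mu_{\min}>0$,
\[
 \tmix(\eps)\le C_\eps\Big(\frac{1}{\gamma(L)}\log\frac1{\mu_{\min}}
                           +\frac{q_{\max}}{\gamma(L)^2}\Big),
\]
where $C_\eps$ depends only on $\eps\in(0,1)$.
\end{corollary}

For instance, if $q_{\max}=1$ and $\log(1/\mu_{\min})\asymp1/\gamma(L)$, then
\eqref{old mixing} has order $\gamma(L)^{-3}$, while Corollary
\ref{additive corollary} gives order $\gamma(L)^{-2}$.

Both constants in Theorem \ref{mixing theorem} are optimal. Let
$T_\eps(\gamma,p)$ be the supremum of $\tmix(\eps)$ over all finite-state jump
processes with rates at most $1$, $\gamma(L)\ge\gamma$, and $\mu_{\min}\ge p$.

\begin{theorem}\label{extremal theorem}
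Fix $\eps\in(0,1)$. As $\gamma\to0$, uniformly in $0<p\le\gamma/7$,
\[
 T_\eps(\gamma,p)=(1+o(1))\max\Big\{\frac{\log(1/p)}{2\gamma},\
                                    \frac{s_\eps}{\gamma^2}\Big\}.
\]
\end{theorem}

The condition $p\le\gamma/7$ is used only in the lower bound, where it allows a
cycle of length about $2\pi/\gamma$.

Our Cheeger bound comes from an inequality that involves both sides of the cut.

\begin{theorem}\label{cheeger theorem}
Let $A$ be measurable with $0<\mu(A)\le1/2$, and put $J\coloneqq Q(A,A^c)$. Then
\begin{equation}\label{product inequality}
 \Big(\gamma(L)\mu(A)-\frac\pi2J\Big)_+\Big(\gamma(L)\mu(A^c)-\frac\pi2J\Big)_+
 \le4J^2.
\end{equation}
Consequently,
\begin{equation}\label{new cheeger}
 \gamma(L)\le\Big(\frac\pi2+\min\{2,\,8\mu(A)\}\Big)\frac{Q(A,A^c)}{\mu(A)}
 \qquad\text{and}\qquad
 \gamma(L)\le\Big(2+\frac\pi2\Big)\xi.
\end{equation}
\end{theorem}

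\begin{theorem}\label{cheeger examples}
\leavevmode
\begin{enumerate}
\item[(i)] There is a sequence of finite-state jump processes along which
\[
 \liminf\,\gamma(L)/\xi\ge(2-\sqrt2)(\pi+2\sqrt2)=3.497\ldots
\]
\item[(ii)] For each $a\in(0,1/2]$ there is a sequence of finite-state jump
processes and sets $A$ with $\mu(A)=a$ along which
$\liminf\,\gamma(L)\mu(A)/Q(A,A^c)\ge\pi/2$.
\end{enumerate}
\end{theorem}

The best constant in \eqref{old cheeger} therefore lies between $3.497$ and
$3.571$. We do not determine it exactly. For sets of measure $a$, the best
constant tends to $\pi/2$ as $a\to0$. Theorems \ref{cheeger theorem} and
\ref{cheeger examples} also apply to discrete-time chains, with $L=P-I$, because
the ratios involved do not change when $L$ is rescaled.

\subsubsection{Outline}
Section \ref{mixing section} proves Theorems \ref{mixing theorem} and
\ref{extremal theorem}. We write the process as a discrete chain run by a Poisson
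clock. From most starting points, the probability that the chain lies in a given
set, as a function of the number of steps, has almost no component at nonzero
frequencies below $\gamma$. The clock averages this function against a Gaussian,
and the worst function is a square wave of frequency $\gamma$. This gives the
term $s_\eps/\gamma^2$. The other term is the time needed to reach a good
starting point. The clock keeps accumulating variance during that time, which is
why the answer is a maximum and not a sum.

Section \ref{cheeger section} proves Theorems \ref{cheeger theorem} and
\ref{cheeger examples}. There we obtain a test function for $\gamma(L)$ by
solving a nonlinear Poisson equation. The appendix proves an approximation lemma
for the Gaussian.

\subsection{Related literature}
The closest earlier works are \cite{Cha} and \cite{Xu}. Chatterjee proves a bound
of the form \eqref{old mixing} for lazy finite chains \cite[Theorem 1.4]{Cha},
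and \eqref{old cheeger} with constant $32$. Both authors derive the Cheeger bound
from the variance of the empirical average of an indicator. For reversible
processes the classical constant is $2$ \cite{LS}.

The nonreversible mixing bounds of Fill \cite{Fil} and Paulin \cite{Pau} multiply
an $L^2$ relaxation time by $\log(1/\mu_{\min})$. In terms of $\gamma(L)$ and
$q_{\max}$ alone, they give the order in \eqref{old mixing}. Eberle and L\"orler
\cite{EL} show that the $L^2$ relaxation time is comparable to the inverse
singular-value gap of the two-point motion. They also note that iterated time
averages contract at a rate of order $\gamma(L)$. This gives mixing at a suitably
chosen random time, whereas Theorem \ref{mixing theorem} concerns a fixed time.

The strategy of first hitting a large set of good starting points is taken from
Basu, Hermon and Peres \cite{BHP}, who treat reversible chains. Hermon discusses a
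nonreversible version in \cite{Her15}. In \cite{Her23} he relates hitting times
of large sets to the contraction of the chain at a geometric time, and our Lemma
\ref{exit lemma} is an estimate of that kind with an asymptotically sharp rate.

Lemma \ref{gaussian lemma} belongs to the Beurling--Selberg theory of
band-limited approximation. Its cases $a=0,\frac12,1$ correspond to the extremal
problems for the Gaussian solved by Carneiro, Littmann and Vaaler \cite{CLV}; see
also \cite{CL}. We claim no novelty for it, and give a short proof using
classical polynomial interpolation and Fej\'er periodization. The winning streak
and its reversal are standard examples \cite{LP}.

\section{Singular-value gap determines the worst-case mixing time}
\label{mixing section}

By rescaling time we assume $q_{\max}=1$. Then $\Pi\coloneqq I+L$ is a Markov
kernel preserving $\mu$. We have $X_t=Y_{N_t}$, where $(Y_n)$ is the chain with
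kernel $\Pi$ and $(N_t)$ is an independent Poisson process of rate $1$.
Throughout Sections \ref{frequency subsection}--\ref{upper subsection} we assume
$\gamma(L)\ge\gamma$ and $0<\gamma\le1$. By \cite[Lemma 2]{Xu}, $I-\Pi$ is then
invertible on $L^2_0(\mu)$, and
\begin{equation}\label{inverse bound}
 \|(I-\Pi)^{-1}\|_{L^2_0\to L^2_0}\le1/\gamma.
\end{equation}

\subsection{Frequencies below the gap}\label{frequency subsection}
Let $\mathcal B$ be the set of real Schwartz functions $\varphi$ whose Fourier
transform $\hat\varphi(\theta)=\int\varphi(x)e^{-i\theta x}dx$ has compact
support in $(-1,1)$. For $\varphi\in\mathcal B$ and an integer $m\ge1$, define
\[
 W_m\coloneqq\sum_{n\ge0}\gamma\,\varphi\big(\gamma(n-m)\big)\,\Pi^n.
\]

\begin{lemma}[Band-limited averages are small]\label{filter lemma}
We have $\|W_m\|_{L^2_0\to L^2_0}\le C_\varphi(\gamma m)^{-2}$, where $C_\varphi$
depends only on $\varphi$.
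\end{lemma}

\begin{proof}
All operators act on $L^2_0(\mu)$. Choose $\kappa\in(0,1)$ such that
$\hat\varphi$ is supported in $[-1+\kappa,1-\kappa]$. For $\theta$ in this
interval, put $z=e^{i\gamma\theta}$. Then
\[
 I-z\Pi=z\big[(I-\Pi)+(z^{-1}-1)I\big],\qquad|z^{-1}-1|\le(1-\kappa)\gamma.
\]
By \eqref{inverse bound} and a Neumann series,
$R(\theta)\coloneqq\gamma(I-z\Pi)^{-1}$ exists and has norm at most $1/\kappa$.
Its derivatives are
\[
 R'=iz\Pi R^2,\qquad R''=-\gamma z\Pi R^2-2z^2\Pi^2R^3,
\]
so $R$, $R'$ and $R''$ all have norm at most $3\kappa^{-3}$.

For $0<r<1$, Fourier inversion gives
\[
 \sum_{n\ge0}r^n\gamma\,\varphi\big(\gamma(n-m)\big)\Pi^n
 =\frac1{2\pi}\int\hat\varphi(\theta)e^{-i\gamma m\theta}\,
   \gamma(I-rz\Pi)^{-1}\,d\theta.
\]
As $r\uparrow1$, $\gamma(I-rz\Pi)^{-1}\to R(\theta)$ uniformly on the support of
$\hat\varphi$. Hence
\[
 W_m=\frac1{2\pi}\int\hat\varphi(\theta)R(\theta)e^{-i\gamma m\theta}\,d\theta.
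\]
Two integrations by parts finish the proof.
\end{proof}

The next lemma, proved in Appendix \ref{gaussian appendix}, lets us replace a
Gaussian average of a $[0,1]$-valued function by a band-limited average, at a
cost arbitrarily close to $\Theta(s)$.

\begin{lemma}[Approximation of the Gaussian]\label{gaussian lemma}
For all $s,\delta>0$ and $a\in[0,1]$ there is $\varphi\in\mathcal B$ such that
\begin{equation}\label{gaussian inequality}
 \int(G_s-\varphi)_+\,dx+a\int\varphi\,dx<a+\Theta(s)+\delta.
\end{equation}
\end{lemma}

\subsection{Exit from a small set}

\begin{lemma}\label{exit lemma}
Let $0<\kappa<1/3$, let $\mu(D)\le\kappa^2$, and put
$\tau\coloneqq\inf\{n\ge0:Y_n\notin D\}$. If $\|d\nu/d\mu\|\le M$, then for every
integer $n\ge0$,
\[
 \Prob_\nu(\tau>n)\le\frac{2M}{\gamma}\,e^{-(1-3\kappa)\gamma n}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\kappa\gamma$. Let $\Pi_D=\one_D\Pi\one_D$ act on the functions in
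$L^2(\mu)$ that vanish outside $D$. Consider the resolvents
\[
 K\coloneqq\sum_{n\ge0}(1+\lambda)^{-n-1}\Pi^n=(\lambda-L)^{-1},\qquad
 K_D\coloneqq\sum_{n\ge0}(1+\lambda)^{-n-1}\Pi_D^n.
\]
Since $\operatorname{Re}\langle f,-Lf\rangle\ge0$, we have
$\|(\lambda-L)f\|\ge\|Lf\|$. Thus $K$ has norm at most $1/\gamma$ on
$L^2_0(\mu)$. If $g\ge0$ vanishes outside $D$, then
\[
 0\le K_Dg\le\one_DKg=\one_DK(g-\mu g)+\frac{\mu g}{\lambda}\one_D,
 \qquad \mu g\le\sqrt{\mu(D)}\,\|g\|.
\]
Because $|K_Dg|\le K_D|g|$ for general $g$, we conclude that
\[
 \|K_D\|\le\frac1\gamma+\frac{\mu(D)}\lambda\le\frac{1+\kappa}\gamma.
\]

Put $\omega=(1-3\kappa)\gamma<1$. Expanding the powers of $K_D$ and rearranging
nonnegative terms gives
\[
 \sum_{n\ge0}(1-\omega)^{-n-1}\Pi_D^n\one_D
 =\sum_{k\ge0}(\lambda+\omega)^kK_D^{k+1}\one_D.
\]
Here $(\lambda+\omega)\|K_D\|\le(1-2\kappa)(1+\kappa)\le1-\kappa$ and
$\|\one_D\|\le\kappa$. So the right side has norm at most $2/\gamma$, and
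$\|\Pi_D^n\one_D\|\le2\gamma^{-1}e^{-\omega n}$. It remains to apply
Cauchy--Schwarz to $\Prob_\nu(\tau>n)=\int\Pi_D^n\one_D\,d\nu$.
\end{proof}

\subsection{Upper bound on the mixing time}\label{upper subsection}

\begin{proof}[Proof of Theorem \ref{mixing theorem}]
Put $s=(1+\eta)s_\eps$ and $\delta=(\eps-\Theta(s))/3>0$. Choose
$\kappa\in(0,1/5)$ with $(1-5\kappa)(1+\eta)>1$. The hypothesis on $t$ reads
\begin{equation}\label{time hypothesis}
 t\ge t_0\coloneqq s/\gamma^2,\qquad\log M\le\gamma t/(1+\eta).
\end{equation}
For fixed $\varphi$, \eqref{gaussian inequality} is an open condition on $a$. By
compactness, finitely many functions in $\mathcal B$ serve for all $a\in[0,1]$.
Fix a measurable set $A$, put $a=\mu(A)$, and take $\varphi$ satisfying
\eqref{gaussian inequality} from this finite family. Below, $o(1)$ and $O(\cdot)$
refer to $\gamma\to0$ and depend only on $\eps$ and $\eta$. For $j\in\Z$, write
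$w(j)\coloneqq\gamma G_s(\gamma j)$, so that $\sum_jw(j)=1+o(1)$.

\smallskip
\emph{Step 1: good starting points.} Let $m_0=\lceil\gamma^{-3/2}\rceil$ and
\[
 D\coloneqq\Big\{y\in S:\ \sup_{m\ge m_0}|W_m(\one_A-a)(y)|>\delta\Big\}.
\]
Chebyshev's inequality and Lemma \ref{filter lemma} give
\[
 \mu(D)\le\frac{C_\varphi^2}{\delta^2}\sum_{m\ge m_0}(\gamma m)^{-4}
 =O(\gamma^{1/2}).
\]
Let $y\notin D$ and $m\ge m_0$. Splitting $G_s=(G_s-\varphi)+\varphi$ and using
$0\le\Pi^n\one_A\le1$, we get
\begin{align}
 \sum_{n\ge0}w(n-m)\,\Pi^n\one_A(y)
 &\le\sum_{j\in\Z}\gamma\,(G_s-\varphi)_+(\gamma j)
   +a\sum_{j\ge-m}\gamma\,\varphi(\gamma j)+W_m(\one_A-a)(y)\notag\\
 &\le a+\Theta(s)+2\delta+o(1).\label{good start}
\end{align}
In the last line, the Riemann sums converge to the integrals in
\eqref{gaussian inequality}. The convergence is uniform in $m\ge m_0$ because
$\gamma m_0\to\infty$.

\smallskip
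\emph{Step 2: reaching a good point.} For small $\gamma$ we have
$\mu(D)\le\kappa^2$. Let $\tau$ be the exit time of $(Y_n)$ from $D$. By Lemma
\ref{exit lemma} and \eqref{time hypothesis},
\begin{equation}\label{hitting estimate}
 \Prob_\nu\big(\tau>\lceil(1-2\kappa)t\rceil\big)
 \le\frac2\gamma\exp\Big(-\gamma t\Big[1-5\kappa-\frac1{1+\eta}\Big]\Big)=o(1),
\end{equation}
since the bracket is positive and $\gamma t\ge s/\gamma$.

\smallskip
\emph{Step 3: averaging over the clock.} Let
$m\coloneqq N_t-N_{t_0}+\lfloor t_0\rfloor$. The variables $m$ and $N_{t_0}$ and
the chain $(Y_n)$ are independent. The local limit theorem for the Poisson law
gives
\[
 \sum_{j\in\Z}\big|\Prob(N_{t_0}=\lfloor t_0\rfloor+j)-w(j)\big|=o(1).
\]
Therefore
\begin{equation}\label{clock identity}
 \Prob_\nu(X_t\in A)=\E_\nu\sum_{n\ge0}w(n-m)\one_A(Y_n)+o(1).
\end{equation}
The variable $m$ has mean at least $t-1$ and variance at most $t$, so
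$m\ge(1-\kappa)t$ with probability $1-o(1)$. Moreover, $\kappa t-1\ge m_0$ for
small $\gamma$. By \eqref{hitting estimate}, the event $\{m-\tau\ge m_0\}$ thus
has probability $1-o(1)$, and its complement contributes $o(1)$ to
\eqref{clock identity}.

On this event, the terms with $n<\tau$ contribute at most
$\sum_{j\ge m_0}w(j)=o(1)$. By the strong Markov property, the conditional
expectation of the remaining terms, given $m$, $\tau$ and $Y_\tau$, is
\[
 \sum_{n\ge0}w\big(n-(m-\tau)\big)\,\Pi^n\one_A(Y_\tau).
\]
Since $Y_\tau\notin D$, the bound \eqref{good start} applies. We obtain
\[
 \Prob_\nu(X_t\in A)-\mu(A)\le\Theta(s)+2\delta+o(1)=\eps-\delta+o(1)
\]
uniformly in $A$, which proves the theorem.
\end{proof}

\subsection{Sharpness of both terms}

\begin{example}[Reversed winning streak]\label{streak example}
Let $0<\gamma<1$ and $\rho=(1-\gamma)^2$. On $\{0,\dots,n\}$, let $L=\Pi-I$, where
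\[
 \Pi(i,i-1)=1\quad(i\ge1),\qquad
 \Pi(0,j)=(1-\rho)\rho^j\quad(j<n),\qquad\Pi(0,n)=\rho^n.
\]
The invariant law is $\mu(i)\propto\rho^i$, so
$\mu_{\min}\ge(1-\rho)\rho^n\ge\gamma\rho^n$. With the convention $f(n+1)=f(0)$,
the adjoint kernel is
\[
 \Pi^*f(i)=\rho f(i+1)+(1-\rho)f(0).
\]
If $f$ is centered, then so is $\Pi^*f$. Hence
\[
 \|\Pi^*f\|^2\le\|\Pi^*f-(1-\rho)f(0)\|^2
 =\rho^2\sum_{i=0}^n\mu(i)|f(i+1)|^2\le\rho\|f\|^2,
\]
where we used $\rho\mu(i)=\mu(i+1)$ for $i<n$ and $\rho\mu(n)\le\mu(0)$. Thus
$\|\Pi\|_{L^2_0\to L^2_0}\le1-\gamma$, which implies $\gamma(L)\ge\gamma$.

Now let $\gamma n\to\infty$ and fix $\theta\in(0,1/2)$. With probability
$1-o(1)$, the clock rings at most $(1-\theta)n$ times before time $(1-2\theta)n$.
The process started from $n$ then lies in $\{i\ge\theta n\}$, a set of measure at
most $\rho^{\theta n}=o(1)$. Since $\theta$ is arbitrary,
\begin{equation}\label{streak lower}
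 \tmix(\eps)\ge(1-o(1))\,n.
\end{equation}
\end{example}

\begin{proof}[Proof of Theorem \ref{extremal theorem}]
The upper bound is Theorem \ref{mixing theorem} with $M=p^{-1/2}$.

For the lower bound, first take the directed cycle of length
$n=\lfloor\pi/\arcsin(\gamma/2)\rfloor$. Its gap is at least $\gamma$, and
$\mu_{\min}=1/n\ge\gamma/(2\pi)\ge p$. As $n\gamma\to2\pi$, \eqref{cycle lower}
gives $T_\eps(\gamma,p)\ge(1-o(1))s_\eps/\gamma^2$.

It remains to treat the case $\log(1/p)\ge2s_\eps/\gamma$, in which the first
term of the maximum is the larger one. Take Example \ref{streak example} with
\[
 n=\Big\lfloor\frac{\log(\gamma/p)}{\log(1/\rho)}\Big\rfloor.
\]
Then $\mu_{\min}\ge\gamma\rho^n\ge p$. Uniformly in this range of $p$, we have
$n=(1+o(1))\log(1/p)/(2\gamma)$ and $\gamma n\to\infty$. Now apply
\eqref{streak lower}.
\end{proof}

\begin{remark}[Lazy chains]
Theorem \ref{mixing theorem} with $q_{\max}=1$, and Theorem
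\ref{extremal theorem}, hold with the same formulas for lazy discrete-time chains
$P=(I+\Pi)/2$ and $L=P-I$. This is the setting of \cite[Theorem 1.4]{Cha}. Here
$\Pi-I$ has gap at least $2\gamma$, and the clock $N_t$ is binomial with mean
$t/2$. At time $t_0=\lfloor s/\gamma^2\rfloor$ its variance is
$(1+o(1))s/(2\gamma)^2$. The proof above therefore applies with $2\gamma$ in
place of $\gamma$ and with $t/2$ as the expected number of steps. The lower
bounds come from the lazy versions of the two examples.
\end{remark}

\section{Relation to the Cheeger constant}\label{cheeger section}

In this section all functions are real. This does not change $\gamma(L)$, since
$L$ preserves real and imaginary parts. Invariance of $\mu$ means that the two
marginals of $Q$ agree. In particular, $Q(A,A^c)=Q(A^c,A)$.

\subsection{A nonlinear Poisson equation}
We seek a test function $f$ for which $|Lf|$ is large only where $|f|$ is small
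or $f$ has the wrong sign. For $\alpha\ge0$, define
\[
 r_\alpha(u)\coloneqq
 \begin{cases}
  \alpha,&u\le0,\\
  \sqrt{\alpha^2-u^2},&0\le u\le\alpha,\\
  0,&u\ge\alpha.
 \end{cases}
\]
This function is continuous and nonincreasing, and
\begin{equation}\label{outside disc}
 u^2+r_\alpha(u)^2\ge\alpha^2\qquad\text{for all }u\in\R.
\end{equation}
Fix a measurable set $A$. For $\alpha\in[0,1]$ and $\beta\coloneqq1-\alpha$, put
\[
 H_\alpha(x,u)\coloneqq r_\alpha(u)\one_A(x)-r_\beta(-u)\one_{A^c}(x).
\]
For every $x$, the function $H_\alpha(x,\cdot)$ is nonincreasing.

\begin{lemma}\label{poisson lemma}
For all $\gamma,\lambda>0$ there are $\alpha\in[0,1]$ and $f\in L^2_0(\mu)$ such
that, $\mu$-almost everywhere,
\begin{equation}\label{nonlinear equation}
 \lambda f(x)-Lf(x)=\gamma H_\alpha\big(x,f(x)\big),\qquad-\beta\le f(x)\le\alpha.
\end{equation}
\end{lemma}

\begin{proof}
The map $F_\alpha(f)\coloneqq\lambda f-Lf-\gamma H_\alpha(\cdot,f)$ is continuous
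on $L^2(\mu)$ and strongly monotone:
\[
 \langle F_\alpha(f)-F_\alpha(g),f-g\rangle\ge\lambda\|f-g\|^2.
\]
By Minty's theorem \cite{Min}, a continuous strongly monotone map of a real
Hilbert space to itself is a bijection. Let $f_\alpha$ be the zero of $F_\alpha$.
Strong monotonicity also gives
\[
 \lambda\|f_\alpha-f_{\alpha'}\|\le\gamma\sup_{x,u}|H_\alpha(x,u)-H_{\alpha'}(x,u)|,
\]
so $f_\alpha$ depends continuously on $\alpha$.

Let $f=f_\alpha$ and $k=(f-\alpha)_+$. By convexity,
$k(x)(f(x)-f(y))\ge\frac12(k(x)^2-k(y)^2)$. Integrating against $Q$ gives
$\langle k,-Lf\rangle\ge0$. Since $kH_\alpha(\cdot,f)\le0$, the equation forces
$\langle k,f\rangle\le0$, and hence $k=0$. Thus $f_\alpha\le\alpha$, and
symmetrically $f_\alpha\ge-\beta$.

In particular $f_0\le0\le f_1$, so $\mu f_\alpha=0$ for some $\alpha\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cheeger theorem}]
Write $\gamma=\gamma(L)$ and $a=\mu(A)$. We may assume $\gamma>0$. Fix
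$\lambda>0$, take $\alpha$ and $f$ from Lemma \ref{poisson lemma}, and let
$g=H_\alpha(\cdot,f)$. Both $|f|$ and $|g|$ are at most $1$.

Since $f$ is centered, $\gamma\|f\|\le\|Lf\|\le\gamma\|g\|+\lambda$. Hence
$\gamma\|f\|^2\le\gamma\|g\|^2+2\lambda$. Using \eqref{outside disc} and then
\eqref{nonlinear equation}, we get
\begin{equation}\label{mass bound}
 \gamma\big(a\alpha^2+(1-a)\beta^2\big)
 \le\gamma\big(\|f\|^2+\|g\|^2\big)
 \le2\gamma\|g\|^2+2\lambda
 \le2\langle g,-Lf\rangle+4\lambda.
\end{equation}

We now bound $\langle g,-Lf\rangle$ using only the jumps across the cut. The
function $\Phi_x(u)\coloneqq\int_0^uH_\alpha(x,v)\,dv$ is concave, so
\[
 g(x)\big(f(x)-f(y)\big)\le\Phi_x(f(x))-\Phi_x(f(y)).
\]
Integrate against $Q$. As the marginals agree, we may replace $\Phi_x(f(x))$ by
$\Phi_y(f(y))$, which gives
\[
 \langle g,-Lf\rangle\le\iint\big[\Phi_y(f(y))-\Phi_x(f(y))\big]\,Q(dx,dy).
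\]
Let $\Psi(u)\coloneqq\int_0^u(r_\alpha(v)+r_\beta(-v))\,dv$, a nondecreasing
function. The integrand equals $\Psi(f(y))$ on $A^c\times A$, equals
$-\Psi(f(y))$ on $A\times A^c$, and vanishes elsewhere. Therefore
\begin{equation}\label{flux bound}
 \langle g,-Lf\rangle\le J\big(\Psi(\alpha)-\Psi(-\beta)\big)
 =J\Big(\frac\pi4(\alpha^2+\beta^2)+2\alpha\beta\Big).
\end{equation}

Combine \eqref{mass bound} and \eqref{flux bound}, and let $\lambda\to0$ along a
sequence on which $\alpha$ converges. We obtain $\alpha,\beta\ge0$ with
$\alpha+\beta=1$ and
\[
 U\alpha^2+V\beta^2\le4J\alpha\beta,\qquad\text{where}\quad
 U\coloneqq\gamma a-\frac\pi2J,\quad V\coloneqq\gamma(1-a)-\frac\pi2J.
\]
If $U,V>0$, the left side is positive and at least $2\sqrt{UV}\alpha\beta$. Then
$\alpha\beta>0$ and $UV\le4J^2$. This proves \eqref{product inequality}.

For \eqref{new cheeger} we must show $U\le\min\{2,8a\}J$, so we may assume $U>0$.
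Since $V\ge U$, we get $U\le2J$, and in particular $J>0$. If $a\le1/4$, then
$\gamma(1-a)\ge3\gamma a>3\pi J/2$, so
$V\ge\frac23\gamma(1-a)\ge\gamma/2>\pi J/(4a)$. Hence
$U\le4J^2/V\le16aJ/\pi\le8aJ$.
\end{proof}

\subsection{Lower bounds on the constant}
Both examples contain a nearly deterministic passage of duration $\pi/2$. Let
$h=\pi/(2n)$. Given $v_1,\dots,v_{n+1}$, let $\tilde v$ be the piecewise linear
function on $[0,\pi/2]$ with $\tilde v((i-1)h)=v_i$. Comparing it with the step
function equal to $v_i$ on $[(i-1)h,ih)$, we get
\begin{equation}\label{interpolation}
 \int(\tilde v')^2=\sum_{i=1}^n\frac{(v_{i+1}-v_i)^2}{h},\qquad
 \Big(h\sum_{i=1}^nv_i^2\Big)^{1/2}
 \le\Big(\int\tilde v^2\Big)^{1/2}+h\Big(\int(\tilde v')^2\Big)^{1/2}.
\end{equation}
We also have
\begin{equation}\label{arc inequality}
 \int_0^{\pi/2}\big((\tilde v')^2-\tilde v^2\big)\ge-2v_1v_{n+1}.
\end{equation}
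To see this, write $\tilde v(x)=v_1\cos x+v_{n+1}\sin x+k(x)$, where $k$ vanishes
at both endpoints. After an integration by parts, the left side equals
$-2v_1v_{n+1}+\int((k')^2-k^2)$. The last integral is nonnegative by Wirtinger's
inequality.

\begin{proof}[Proof of Theorem \ref{cheeger examples}(i)]
Let $b=1/\sqrt2$. Set $m_0=m_{n+1}=b$ and $m_1=\dots=m_n=h$, so that
$\ell\coloneqq\sum_im_i=\pi/2+\sqrt2$. On $\{\pm1\}\times\{0,\dots,n+1\}$, the
process leaves $(\sigma,i)$ at rate $1/m_i$. If $i\le n$, it moves to
$(\sigma,i+1)$. From $(\sigma,n+1)$ it moves to $(-\sigma,0)$ with probability
$(1+b)/2$, and to $(\sigma,0)$ otherwise.

The invariant law is $\mu(\sigma,i)=m_i/(2\ell)$, and the set $\{\sigma=1\}$
gives
\begin{equation}\label{xi example}
 \xi\le\frac{1+b}{2\ell}.
\end{equation}
We claim that $\gamma(L)\ge1/(1+h)$. Write a centered function as
$f(\sigma,i)=u_i+\sigma v_i$, with $\sum_im_iu_i=0$. Then
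\[
 \ell\|f\|^2=\sum_im_iu_i^2+\sum_im_iv_i^2,\qquad\ell\|Lf\|^2=E_++E_-,
\]
where
\[
 E_+=\sum_{i=0}^n\frac{(u_{i+1}-u_i)^2}{m_i}+\frac{(u_0-u_{n+1})^2}{b},\qquad
 E_-=\sum_{i=0}^n\frac{(v_{i+1}-v_i)^2}{m_i}+\frac{(bv_0+v_{n+1})^2}{b}.
\]

\emph{The even part.} The range $\max u-\min u$ is at most half the total
variation of $u$ around the cycle $0,1,\dots,n+1,0$. By Cauchy--Schwarz, the
range is thus at most $\frac12\sqrt{\ell E_+}$. A variance is at most a quarter
of the squared range, so
\[
 \sum_im_iu_i^2\le\frac{\ell^2}{16}E_+\le E_+.
\]

\emph{The odd part.} Put $x=v_0$, $y=v_1$ and $z=v_{n+1}$. By
\eqref{interpolation}, \eqref{arc inequality} and $2b^2=1$,
\begin{align*}
 E_--\Big(bx^2+\int\tilde v^2+bz^2\Big)
 &\ge\frac{(y-x)^2+(bx+z)^2}{b}-bx^2-bz^2-2yz\\
 &=b\big(\sqrt2\,(x-y)+z\big)^2\ge0.
\end{align*}
The inequality in \eqref{interpolation} and the triangle inequality now give
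$\sum_im_iv_i^2\le(1+h)^2E_-$.

This proves the claim. Together with \eqref{xi example}, it yields
\[
 \liminf_{n\to\infty}\frac{\gamma(L)}{\xi}\ge\frac{2\ell}{1+b}
 =(2-\sqrt2)(\pi+2\sqrt2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{cheeger examples}(ii)]
Set $m_1=\dots=m_n=h$ and $m_{n+1}=\pi(1-a)/(2a)$. Let the process move around
the cycle $1\to2\to\dots\to n+1\to1$, leaving $i$ at rate $1/m_i$. Then
$\mu(i)\propto m_i$. The set $A=\{1,\dots,n\}$ has $\mu(A)=a$ and
$Q(A,A^c)/\mu(A)=2/\pi$.

For centered $f$, put $v_i=f(i)-f(n+1)$. Since $v_{n+1}=0$,
\eqref{arc inequality} gives $\int\tilde v^2\le\int(\tilde v')^2$. By
\eqref{interpolation},
\[
 \sum_im_if(i)^2\le h\sum_{i=1}^nv_i^2\le(1+h)^2\int(\tilde v')^2
 \le(1+h)^2\sum_im_i\,(Lf(i))^2.
\]
Thus $\gamma(L)\ge1/(1+h)$, and we let $n\to\infty$.
\end{proof}

\appendix
\section{Omitted details}

\subsection{Band-limited approximation of the Gaussian}\label{gaussian appendix}

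\begin{proof}[Proof of Lemma \ref{gaussian lemma}]
Let $E\coloneqq\{x\in\R:\cos x\ge\cos\pi a\}$. This set is $2\pi$-periodic and has
density $a$. By the definition of $\Theta$,
\begin{equation}\label{square wave}
 \int_EG_s\le a+\Theta(s).
\end{equation}

For an integer $k\ge1$, let $T_k$ be the Chebyshev polynomial, so that
$T_k(\cos\theta)=\cos k\theta$. The polynomial $T_k-\cos\pi a$ has a positive
leading coefficient and $k$ zeros $y_1,\dots,y_k$ in $[-1,1]$, counted with
multiplicity. Let
\[
 V_k(y)\coloneqq(2\pi s)^{-1/2}\exp\big(k^2(y-1)/s\big),
\]
and let $p_k$ be its Hermite interpolation polynomial at these zeros, of degree
at most $k-1$. For $y\in[-1,1]$, the remainder formula gives
$V_k(y)-p_k(y)=V_k^{(k)}(\zeta)\prod_j(y-y_j)/k!$ for some $\zeta\in[-1,1]$. Since
$V_k^{(k)}>0$, the difference $V_k-p_k$ has the sign of $T_k-\cos\pi a$.

Let $\psi(x)=(\sin(x/2)/(x/2))^2$ be the Fej\'er kernel. It satisfies
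$\hat\psi(\theta)=2\pi(1-|\theta|)_+$ and $\sum_{j\in\Z}\psi(x+2\pi j)=1$. Define
the integrable functions
\[
 g_k(x)\coloneqq V_k\big(\cos(x/k)\big)\psi(x/k),\qquad
 \varphi_k(x)\coloneqq p_k\big(\cos(x/k)\big)\psi(x/k).
\]
Then $g_k\ge\varphi_k$ on $E$, and $g_k\le\varphi_k$ outside $E$.

The factor $p_k(\cos(x/k))$ has frequencies of modulus at most $1-1/k$, so
$\hat\varphi_k(\theta)=0$ for $|\theta|\ge1$. The $2\pi$-periodization of
$\varphi_k$ is therefore constant, and $\int_E\varphi_k=a\int\varphi_k$. It
follows that
\begin{equation}\label{exact identity}
 \int(g_k-\varphi_k)_++a\int\varphi_k=\int_Eg_k.
\end{equation}

Next, $g_k\to G_s$ pointwise. Periodizing and using
$1-\cos\theta\ge2\theta^2/\pi^2$ on $[-\pi,\pi]$, we get by dominated convergence
\[
 \int_\R g_k=\int_{-\pi k}^{\pi k}V_k\big(\cos(x/k)\big)\,dx\longrightarrow1.
\]
By Scheff\'e's lemma, $g_k\to G_s$ in $L^1(\R)$. By \eqref{square wave} and
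\eqref{exact identity}, $\varphi_k$ satisfies \eqref{gaussian inequality} for
large $k$.

Finally, take a real Schwartz function $\chi$ with $\chi(0)=1$ and $\hat\chi$
supported in $[-1,1]$. For $0<\kappa<1/2$, the function
$\varphi_k((1-2\kappa)x)\,\chi(\kappa x)$ has a smooth Fourier transform supported
in $[-1+\kappa,1-\kappa]$, so it lies in $\mathcal B$. It converges to $\varphi_k$
in $L^1(\R)$ as $\kappa\to0$, and thus satisfies \eqref{gaussian inequality} for
small $\kappa$.
\end{proof}

\end{document}
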